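# Generator Bounds for Nested Zonotopes in Recursive Estimation and Adaptive Safety-Critical Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive least squares (RLS) yields zonotopes that contain an unknown parameter vector. These zonotopes need not be nested, so new data can make a safety filter infeasible. In this paper, we ask how many generators nested zonotopes need to stay within a constant factor of the RLS ellipsoid. We consider $p$ parameters, disturbances of bounded energy, and RLS gains with condition number at most $\kappa$. Without nestedness, $O(p)$ generators suffice. We construct nested zonotopes with $O(p^2\log 2\kappa)$ generators, valid for all time, by running RLS with a small *negative* discount factor. Conversely, for $\kappa\ge p^3$, every deterministic causal estimator with nested outputs needs $\Omega(p^{3/2}/\log^{15}p)$ generators. It needs $e^{\Omega(p)}$ if its inclusions must pass the standard linear containment test. Our construction gives a control barrier function constraint that remains feasible wherever it was feasible initially.

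## I. Introduction

A controller that learns while enforcing safety must guard against every parameter value that the data have not yet excluded. Robust adaptive control barrier functions (CBFs) [1], [2] and adaptive model predictive control [3], [4] do so by maintaining a set of candidate parameters. When actuation is limited, it matters that these sets be *nested*: an input that was safe for yesterday's candidates is then safe for today's.

Set-membership identification commonly achieves nestedness by tightening a polytope with fixed facet normals [4]. Such a polytope cannot become thin along an arbitrary direction while remaining wide in the others. Parallelotopic and zonotopic recursions [5], [6] do reorient themselves, but do not enforce nestedness. Cohen, Mann, Leahy, and Belta [1] obtain a particularly cheap recursion of this kind by reading a zonotope off the estimate and gain of recursive least squares (RLS). They note that it can leave the initial zonotope, and that intersecting the two generally destroys the zonotope structure [1, Remark 1]. This suggests a question that, to our knowledge, has not been studied: *can zonotopes follow RLS and be nested, and how many generators does that take?*

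The corresponding questions for a single set are well studied. An ellipsoid in $\mathbb R^p$ is within a constant factor of a zonotope with $O(p)$ generators [7], and by a recent result so is every zonotope [8]. One inclusion between zonotopes is usually verified by the linear test of Sadraddini and Tedrake [9], as in [1]. Exact verification is co-NP-complete [10], and approximate verification is treated in [11]. The closest work on monotone sequences is streaming ellipsoidal rounding [12], where growing ellipsoids follow a convex hull. We borrow from it the idea of charging approximation errors to changes in log-volume. None of these results bounds the number of generators in a nested sequence.

In this paper, we give upper and lower bounds on that number, for disturbances of bounded energy and RLS gains with condition number at most $\kappa$. We first show that affine images of one zonotope with $O(p^2\log 2\kappa)$ generators can be nested and stay within a constant factor of the RLS ellipsoid forever (Sec. III). We then show that, for $\kappa\ge p^3$, every deterministic causal estimator needs nearly $p^{3/2}$ generators for this task, and exponentially many if its inclusions must pass the test of [9] (Sec. IV). The reason is geometric. A zonotope with few generators has a hyperplane section that no other such zonotope fills well, and the losses from successive sections multiply. Finally, we apply the construction to CBFs with input constraints (Sec. V).

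## II. Preliminaries and Problem Formulation

*Notation:* We write $|\cdot|$ for the Euclidean norm and $\mathcal B$ for its unit ball. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_\infty$ are the spectral, Frobenius, nuclear, and maximum absolute row sum norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For symmetric $A$, the matrix $\operatorname{sign}A$ replaces each nonzero eigenvalue by its sign. The symbol $\gamma$ denotes an independent standard Gaussian scalar or vector, and $\lesssim$ hides an absolute constant.

The zonotope with center $c$ and generator matrix $G\in\mathbb R^{p\times q}$ is $\mathcal Z(c,G)=c+G[-1,1]^q$. Its support function is $x\mapsto c^\top x+\|G^\top x\|_1$. We abbreviate $\mathcal Z(G)=\mathcal Z(0,G)$. An inclusion between translates of origin-symmetric convex sets remains true when the translations are removed, as one sees by averaging it with its reflection.

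Consider piecewise continuous measurements $Y(t)=\Phi(t)\theta+W(t)$ of $\theta\in\mathbb R^p$, $p\ge2$. The rows of $\Phi$ may be current regressors or a history stack. Given a prior estimate $\hat\theta_0$ and a matrix $P>0$, define
$$J(\vartheta,t)=(\vartheta-\hat\theta_0)^\top P(\vartheta-\hat\theta_0)+\int_0^t|Y-\Phi\vartheta|^2\,\mathrm ds .$$
Throughout, we assume the energy bound $J(\theta,t)\le1$ for all $t$, as in [13]. The parameters consistent with the data form the set $\mathcal F(t)=\{\vartheta:J(\vartheta,t)\le1\}$, which shrinks with $t$. The minimizer $\hat\theta(t)$ of $J$ is computed by RLS:
$$\dot{\hat\theta}=\Gamma\Phi^\top(Y-\Phi\hat\theta),\qquad \dot\Gamma=-\Gamma\Phi^\top\Phi\Gamma,\qquad \Gamma(0)=P^{-1}. \tag{1}$$
Completing the square gives $\hat\theta(t)\in\mathcal F(t)\subseteq\hat\theta(t)+\Gamma(t)^{1/2}\mathcal B$. We call the last set the RLS ellipsoid.

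The data are *$\kappa$-conditioned* if $\Gamma(t)$ has condition number at most $\kappa$ for all $t$. This holds for some $\kappa$ if $\Phi$ is bounded and $\Phi^\top\Phi$ is eventually uniformly positive definite, which is the finite excitation condition of [1].

**Definition 1.** An *estimator with $q$ generators* is a deterministic rule mapping the prior and the data on $[0,t)$ to a pair $(c(t),G(t))\in\mathbb R^p\times\mathbb R^{p\times q}$. Write $\mathcal Z_t=\mathcal Z(c(t),G(t))$. The estimator is *$(\rho,\kappa)$-nested* if, for all $\kappa$-conditioned data and all $s\le t$,
$$\mathcal F(t)\subseteq\mathcal Z_t\subseteq\hat\theta(t)+\rho\,\Gamma(t)^{1/2}\mathcal B, \tag{2}$$
$$\mathcal Z_t\subseteq\mathcal Z_s. \tag{3}$$
It is also *certified* if, for all such data and times,
$$G(t)=G(s)Q\quad\text{for some }Q\text{ with }\|Q\|_\infty\le1. \tag{4}$$

The factor $\rho$ measures conservatism. Memory and computation are unrestricted. Condition (4) is part of the containment test of [9], quoted in [1, Lemma 2], and it is preserved under composition. It therefore holds whenever (3) is established by that test, directly or step by step.

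## III. Nested Recursive Least Squares

In this section, we construct a nested estimator that, like the one in [1], moves a fixed zonotope by affine maps. We need a zonotope whose support function approximates the Euclidean norm together with its gradient. This is a sign-product embedding property, known from one-bit compressed sensing [14]. We include the standard argument.

**Lemma 1.** There is an absolute constant $C_0\ge1$ such that, for all $q\ge p$, some $U\in\mathbb R^{p\times q}$ satisfies
$$|U\operatorname{sgn}(U^\top y)-y|\le\epsilon:=\sqrt{C_0p/q}\quad\text{for all }|y|=1, \tag{5}$$
where $\operatorname{sgn}$ acts entrywise and $\operatorname{sgn}0=1$.

*Proof.* Let $\Xi$ have independent standard Gaussian columns $g_i$, and take $U=\sqrt{\pi/2}\,\Xi/q$. Then $\mathbb E\,U\operatorname{sgn}(U^\top y)=y$. By symmetrization, the expected supremum of the left side of (5) is $\lesssim q^{-1}\mathbb E\sup_{a\in\mathcal T}\sum_i\varepsilon_ia_i$, where the $\varepsilon_i$ are independent signs and
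$$\mathcal T=\big\{\big((g_i^\top z)\operatorname{sgn}(g_i^\top y)\big)_{i\le q}:|y|=|z|=1\big\}.$$
Halfspaces have VC dimension at most $p+1$. Their sign functions therefore have $\delta$-nets of size $(2/\delta)^{O(p)}$ in $L^2$ of any probability measure [15, Ch. 8]. Apply this with weights proportional to $(g_i^\top z)^2$, for each $z$ in a $\delta$-net of the sphere. This covers $\mathcal T\subseteq\|\Xi\|\mathcal B$ by $(2/\delta)^{O(p)}$ balls of radius $2\delta\|\Xi\|$. Dudley's inequality bounds the expectation over the signs by $O(\sqrt p\,\|\Xi\|)$. Since $\mathbb E\|\Xi\|\le2\sqrt q$, the claim follows. ∎

For $\epsilon\le1/2$, (5) implies
$$\tfrac12\mathcal B\subseteq\mathcal Z(U)\subseteq\tfrac32\mathcal B. \tag{6}$$
Thus $\mathcal Z(\hat\theta,2\Gamma^{1/2}U)$ satisfies (2) with $\rho=3$ and $O(p)$ generators.

To obtain (3) as well, let $q\ge8C_0p^2$ and set
$$\chi=4p\epsilon^2\le\tfrac12,\qquad R=2\kappa^{\chi},\qquad \mu(t)=2\epsilon^2\operatorname{tr}(\Gamma\Phi^\top\Phi).$$
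Alongside (1), propagate
$$\begin{aligned}
\dot c&=LL^\top\Phi^\top e, & c(0)&=\hat\theta_0,\\
\dot L&=-\tfrac12\big(\mu I+LL^\top\Phi^\top\Phi\big)L, & L(0)&=P^{-1/2},\\
\dot\sigma&=\tfrac12\mu\,(32R^2-\sigma)-4|e|^2,\quad & \sigma(0)&=32R^2,
\end{aligned}\tag{7}$$
where $e=Y-\Phi c$. The output is $\mathcal Z_t=\mathcal Z(c,\sqrt\sigma LU)$.

The matrix $\Omega=(LL^\top)^{-1}$ obeys the linear equation $\dot\Omega=\mu\Omega+\Phi^\top\Phi$. Hence solutions exist for all time, and $LL^\top\le\Gamma$. The first two lines of (7) are RLS with discount factor $-\mu$, which shrinks the zonotope slightly in every direction whenever information arrives. The scalar $\sigma$ is a reserve that pays for movement of the center. The next lemma shows that the shrinkage never excludes a consistent parameter and that the reserve never runs out.

**Lemma 2.** For $\kappa$-conditioned data, all $t\ge0$, and all $\vartheta\in\mathcal F(t)$,
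$$|L(t)^{-1}(\vartheta-c(t))|\le R,\qquad 16R^2\le\sigma(t)\le32R^2 .$$

*Proof.* Let $z=\Gamma^{-1}(\vartheta-\hat\theta)$ and $\tilde z=\Omega(\vartheta-c)$. These agree at time zero and satisfy $\dot z=\Phi^\top(\Phi\vartheta-Y)$ and $\dot{\tilde z}=\mu\tilde z+\dot z$. With $m(s)=\int_s^t\mu$, it follows that
$$\tilde z(t)=z(t)+\int_0^te^{m(s)}\mu(s)z(s)\,\mathrm ds .$$
By (1), $m(s)=2\epsilon^2\log(\det\Gamma(s)/\det\Gamma(t))$. Each eigenvalue of $\Gamma$ is within a factor $\kappa$ of $(\det\Gamma)^{1/p}$, and $\Gamma$ is nonincreasing. Hence
$$\Gamma(t)\le\min\{1,\kappa^2e^{-2m(s)/\chi}\}\,\Gamma(s).$$
Also $|\Gamma(s)^{1/2}z(s)|\le1$ for $s\le t$, because $\vartheta\in\mathcal F(s)$. Therefore, at time $t$,
$$|L^{-1}(\vartheta-c)|=|L^\top\tilde z|\le|\Gamma^{1/2}\tilde z|\le1+\int_0^\infty e^m\min\{1,\kappa e^{-m/\chi}\}\,\mathrm dm=\frac{\kappa^\chi}{1-\chi}\le R .$$

For the second claim, let $D=32R^2-\sigma$ and $V=|L^{-1}(\theta-c)|^2\le R^2$. Then
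$$\dot D=-\tfrac12\mu D+4|e|^2,\qquad \dot V=\mu V+|W|^2-|e|^2 .$$
The first equation gives $D\ge0$. The sum $S=D+4V$ satisfies $\dot S\le-\frac12\mu(S-12R^2)+4|W|^2$. By comparison, $D\le S\le12R^2+4J(\theta,t)\le16R^2$. ∎

We can now establish the upper bound.

**Theorem 1.** Let $\kappa\ge1$ and $q\ge8C_0p^2$. The estimator (7) is $(\rho,\kappa)$-nested with
$$\rho=20\,\kappa^{4C_0p^2/q}.$$
In particular, $\rho\le33$ if $q\ge8C_0p^2\max\{1,\log\kappa\}$.

*Proof.* Lemma 2 and (6) give $\mathcal F(t)\subseteq c+RL\mathcal B\subseteq\mathcal Z_t$. Since $\hat\theta\in\mathcal F(t)$, they also give
$$\mathcal Z_t\subseteq\hat\theta+(1+6\sqrt2)RL\mathcal B\subseteq\hat\theta+10R\,\Gamma^{1/2}\mathcal B .$$
This proves (2).

For (3), fix $x\ne0$ and put $y=L^\top x$, $\lambda=\sqrt\sigma$, and $K=L^\top\Phi^\top\Phi L$. We show that the support function $H=c^\top x+\lambda\|U^\top y\|_1$, which is locally Lipschitz in $t$, is nonincreasing.

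We have $\dot y=-\frac12(\mu I+K)y$. For almost every $t$, the derivative of $\|U^\top y\|_1$ is $g^\top\dot y$, where $g=U\operatorname{sgn}(U^\top y)$. At such a time, scale $x$ so that $|y|=1$, and let $b=|\Phi Ly|$. Since $\epsilon^2\|K\|\le\mu/2$, (5) gives
$$g^\top y\ge\tfrac12,\qquad g^\top Ky\ge b^2-\epsilon|Ky|\ge b^2-b\sqrt{\mu/2}.$$
Moreover, $\dot c^\top x\le|e|b$, and Lemma 2 gives $\dot\lambda\le\mu\lambda/4-2|e|^2/\lambda$. Consequently,
$$\begin{aligned}
\dot H&\le|e|b-\frac{|e|^2}{\lambda}-\frac{\lambda\mu}{8}-\frac\lambda2\Big(b^2-b\sqrt{\mu/2}\Big)\\
&=-\frac1\lambda\Big(|e|-\frac{\lambda b}2\Big)^2-\frac\lambda4\Big(b-\sqrt{\mu/2}\Big)^2\le0 .
\end{aligned}$$
This proves (3). ∎

Because $U$ is fixed, (7) has only $O(p^2)$ dynamic states, as RLS does.

**Remark 1.** The proof uses the condition number only up to the current time, and this number is observable. If it is about to exceed $\kappa$, one may freeze $\mathcal Z_t$. This preserves (3) and $\theta\in\mathcal Z_t$.

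## IV. Limits of Nested Set-Membership Identification

In this section, we bound from below the number of generators of every nested estimator. We first reduce the problem to a statement about one hyperplane section, and then prove that statement with and without certificates.

Let $\Lambda(G)$ be the sum of the Euclidean lengths of the columns of $G$. Since
$$\mathbb E\|G^\top\gamma\|_1=\sqrt{2/\pi}\,\Lambda(G), \tag{8}$$
$\Lambda$ is monotone under inclusion of zonotopes. A matrix $G\in\mathbb R^{k\times q}$ is in *Lewis position* [16] if its nonzero columns $w_iu_i$, with $w_i>0$ and $|u_i|=1$, satisfy $\sum_iw_iu_iu_i^\top=I$. In that case $\Lambda(G)=k$ and, by Cauchy–Schwarz, $\mathcal Z(G)\subseteq\sqrt k\,\mathcal B$.

**Definition 2.** A number $\Delta\ge0$ is a *slicing loss* for $(k,q)$ if every $G\in\mathbb R^{k\times q}$ in Lewis position admits a vector $v\neq0$ such that, for all $G'\in\mathbb R^{k\times q}$,
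$$v^\top G'=0\ \text{ and }\ \mathcal Z(G')\subseteq\mathcal Z(G)\quad\Longrightarrow\quad\Lambda(G')\le k-\Delta .$$
It is a *certified slicing loss* if this is required only of matrices $G'=GQ$ with $\|Q\|_\infty\le1$.

One accurate measurement forces one such loss, and the losses accumulate.

**Lemma 3.** Suppose that $\Delta$ is a slicing loss for $(k,q)$ whenever $p/2<k\le p$. Then every $(\rho,\kappa)$-nested estimator with $q$ generators satisfies
$$\rho\ge\min\big\{\sqrt\kappa/p,\ \tfrac14e^{\Delta/3}\big\}.$$
For certified estimators, a certified slicing loss suffices.

*Proof.* Assume $\rho\le\sqrt\kappa/p$, and put $\eta=1/(p\rho)$ and $N=\lfloor p/2\rfloor$. Take $P=I$, $\theta=\hat\theta_0=0$, and $Y=0$. On $[n,n+1)$, for $0\le n<N$, let $\Phi=(\eta^{-2}-1)^{1/2}a_n^\top$, with orthonormal vectors $a_n$ chosen below. Afterwards let $\Phi=0$. These data are $\kappa$-conditioned, and $\mathcal F(t)=\Gamma(t)^{1/2}\mathcal B$. Since the estimator is deterministic and causal, we may choose $a_n$ after seeing $G(n)$.

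Let $\Pi_n$ be the orthogonal projector onto $\mathcal V_n=\{a_0,\dots,a_{n-1}\}^\perp$, whose dimension is $k=p-n$. Then $\Gamma(n)=\Pi_n+\eta^2(I-\Pi_n)$. By (2), the matrix $G_n=\Pi_nG(n)$ satisfies
$$\Pi_n\mathcal B\subseteq\mathcal Z(G_n)\subseteq\rho\,\Pi_n\mathcal B. \tag{9}$$
Define
$$\Psi_n=\min_T\big\{\Lambda(TG_n)-k-\log|\det T|\big\},$$
where $T$ ranges over isomorphisms $\mathcal V_n\to\mathbb R^k$. A minimizer $T_n$ exists because $T\mapsto\Lambda(TG_n)$ is a norm. Stationarity says that $T_nG_n$ is in Lewis position. Hence $\Psi_n=-\log|\det T_n|$ and, by (9), $\|T_n\|\le\sqrt p$. Let $v$ be the vector that Definition 2 assigns to $T_nG_n$, and choose $a_n\in\mathcal V_n$ parallel to $T_n^\top v$.

We have
$$G_{n+1}=\Pi_nG(n+1)-a_na_n^\top G(n+1),\qquad\|G(n+1)^\top a_n\|_1\le\rho\eta=1/p .$$
Since $a_n\in\mathcal Z(G_n)$, nestedness gives $\mathcal Z(G_{n+1})\subseteq(1+1/p)\mathcal Z(G_n)$. In the certified case, write $a_n=G_n\lambda$ with $\|\lambda\|_\infty\le1$. Then $G_{n+1}=G_n(Q-\lambda a_n^\top G(n+1))$, and the last factor has absolute row sums at most $1+1/p$.

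In either case, Definition 2 applies to $G'=T_nG_{n+1}/(1+1/p)$ and yields $\Lambda(T_nG_{n+1})\le k-\Delta+1$. The restriction of $T_n$ to a map $\mathcal V_{n+1}\to v^\perp$ has absolute determinant at least $|\det T_n|/\sqrt p$. Using it as a candidate in $\Psi_{n+1}$ gives
$$\Psi_{n+1}\le\Psi_n+2-\Delta+\tfrac12\log p. \tag{10}$$

Finally, $\Psi_N\ge-\frac12(p-N)\log p$. By (8) and (9), $\Lambda(G_0)\le\rho\sqrt{\pi p/2}$, so the candidate $T=\rho^{-1}\sqrt{2p/\pi}\,I$ gives $\Psi_0\le p\log(\rho\sqrt{\pi/(2p)})$. Summing (10), we obtain
$$p\log\big(\rho\sqrt{\pi/2}\big)\ge N(\Delta-2)\ge p(\Delta/3-1).$$
The claim follows from $e\sqrt{\pi/2}<4$. ∎

Under a certificate, each new generator is a combination of old ones. To land in a random hyperplane, it must mix directions that are far apart, which shortens it.

**Lemma 4.** The number $k/(16\log4q)$ is a certified slicing loss for $(k,q)$.

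*Proof.* Let $v$ be standard Gaussian and $M^2=4\log4q$. A union bound shows that, with probability at least $15/16$,
$$|v^\top(u-u')|\le M|u-u'|\quad\text{for all }u,u'\in\{\pm u_i\}. \tag{11}$$
By the Paley–Zygmund inequality, $|v|^2\ge k/2$ with probability at least $1/12$. Fix $v$ with both properties.

Write column $j$ of $G'=GQ$ as $g=\sum_i\lambda_i\tilde u_i$, where $\lambda_i=|Q_{ij}|w_i$ and $\tilde u_i=\pm u_i$. Put $S=\sum_i\lambda_i$ and $\tau_i=v^\top\tilde u_i$. By (11) and $\sum_i\lambda_i\tau_i=v^\top g=0$,
$$S^2-|g|^2=\frac12\sum_{i,l}\lambda_i\lambda_l|\tilde u_i-\tilde u_l|^2\ge\frac1{2M^2}\sum_{i,l}\lambda_i\lambda_l(\tau_i-\tau_l)^2=\frac S{M^2}\sum_i\lambda_i\tau_i^2 .$$
Since $S+|g|\le2S$, this gives $|g|\le\sum_i|Q_{ij}|w_i(1-\tau_i^2/(2M^2))$. The last factor does not depend on $j$, and it is positive by (11). Summing over $j$ yields $\Lambda(G')\le k-|v|^2/(2M^2)$, which proves the claim. ∎

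Without a certificate, we know only that one support function lies below another. We exploit this through Gaussian smoothing. Let $\psi_r(a)=\mathbb E|a+r\gamma|$. Then $\psi_r''$ is twice the $N(0,r^2)$ density, and $\partial\psi_r/\partial(r^2)=\psi_r''/2$. In particular,
$$|\psi_{r'}^{(d)}(a)|\lesssim r^{1-d}e^{-a^2/(8r^2)}\qquad(2\le d\le8,\ \ r/2\le r'\le3r/2). \tag{12}$$
If $0<r\le1$, $M\ge1$, and $a$ is Gaussian with any mean and with variance at least $1-r^2$, direct integration gives
$$\mathbb E\,e^{-a^2/(16r^2)}\le3r,\qquad \mathbb E\big[e^{-a^2/(8r^2)}\mathbf 1_{|a|>Mr}\big]\le3re^{-M^2/16},\qquad \mathbb P(|a|\le Mr)\le2Mr. \tag{13}$$

The next lemma finds a scale $r$ and a direction $v$ along which the Hessian of the smoothed support function changes by a matrix of high rank. From here on, $\ell=1+\log(q/k)$.

**Lemma 5.** There is an absolute constant $c_1>0$ with the following property. For every $G\in\mathbb R^{k\times q}$ in Lewis position, there are $r\in[c_1k/q,1]$ and $v\ne0$ such that $\tau_i=u_i^\top v$ satisfy $\sum_iw_i\tau_i^4\le k$ and, for $y\sim N(0,(1-r^2)I)$, the matrix
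$$X=r\sum_iw_i\,\psi_r'''(u_i^\top y)\,\tau_i\,u_iu_i^\top$$
has, in expectation, at least $c_1k/\ell^2$ singular values of size at least $c_1/\ell$.

*Proof.* Define
$$H_r(y)=\sum_i\lambda_iu_iu_i^\top,\qquad\lambda_i=w_i\psi_r''(u_i^\top y),\qquad\Theta(r)=\mathbb E\log\det(I+H_r(y)).$$
Then $\Theta(1)=k\log(1+\sqrt{2/\pi})\ge k/2$. Hadamard's inequality, applied to the Gram matrix, gives $\det(I+H_r)\le\prod_i(1+\lambda_i)$. Using $\log(1+\lambda)\le\sqrt\lambda$, (12), and (13), we get
$$\Theta(r)\lesssim\sqrt r\sum_i\sqrt{w_i}\le\sqrt{rqk}.$$
Thus $\Theta(r_0)\le k/4$ when $r_0$ is a small absolute multiple of $k/q$.

For now, let $v$ be standard Gaussian and independent of $y$. Put $\tilde X=(I+H_r)^{-1/2}X(I+H_r)^{-1/2}$, and note that $X=r\,\partial_vH_r$. For a Brownian motion $b_s$, the process $H_{\sqrt{1-s}}(b_s)$ is a martingale by the heat equation. Itô's formula for $\log\det$ therefore gives $\Theta'(r)=r^{-1}\mathbb E\|\tilde X\|_F^2$. Hence some $r\in[r_0,1]$ satisfies
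$$\mathbb E\operatorname{tr}\tilde X^2\ge\frac{k}{4\log(1/r_0)}\gtrsim\frac k\ell .$$

Next, $\tilde X=\sum_i\xi_in_in_i^\top$, where $\xi_i=-\tau_iu_i^\top y/r$ and $n_i=\sqrt{\lambda_i}(I+H_r)^{-1/2}u_i$. Since $\sum_in_in_i^\top\le I$, Jensen's inequality in an eigenbasis of $\tilde X$ gives
$$\mathbb E\operatorname{tr}\tilde X^4\le\mathbb E\sum_i|n_i|^2\xi_i^4\le\mathbb E\sum_i\lambda_i\xi_i^4\lesssim k .$$
Apply the Paley–Zygmund inequality to the square of a uniformly chosen eigenvalue. It shows that $\tilde X$ has, in expectation, $\gtrsim k/\ell^2$ singular values of size $\gtrsim\ell^{-1/2}$. The singular values of $X$ are at least as large.

By Markov's inequality, the event $\sum_iw_i\tau_i^4>C\ell^2k$ contributes at most $3k/(C\ell^2)$ to this expected count. For a large absolute $C$, some $v$ outside the event therefore retains half of the lower bound on the count. Dividing this $v$ by $(C\ell^2)^{1/4}$ completes the proof. ∎

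We now prove the main geometric estimate. Its last step uses the fact that all Hessians of a sum of $N$ ridge functions lie in one space of dimension at most $N$, an observation also used to identify shallow neural networks [17].

**Proposition 1.** There is an absolute constant $c_2>0$ such that $c_2k^3/(q^2\ell^{30})$ is a slicing loss for $(k,q)$, for all $q\ge k$.

*Proof.* Take $r,v,y,X$ from Lemma 5, and let $G'$ satisfy the hypotheses in Definition 2. Append the nonzero columns of $G'$ to the list $(w_j,u_j)$ with negative weights, so that
$$\phi(x):=\|G^\top x\|_1-\|G'^\top x\|_1=\sum_jw_j|u_j^\top x|\ge0\quad\text{for all }x.$$
There are at most $2q$ terms, $\sum_j|w_j|\le2k$, and $\tau_j=u_j^\top v$ vanishes for the appended terms. Put $a_j=u_j^\top y$ and
$$\delta=\frac{k-\Lambda(G')}{kr^2}.$$
It suffices to show that
$$\delta\gtrsim\Big(\frac k{rq}\Big)^2\ell^{-30}. \tag{14}$$
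Since $r\gtrsim k/q$, we may assume that $\delta$ is below a small absolute multiple of $\ell^{-12}$.

*Step 1: a test matrix.* Let $M\ge1$ be a threshold, to be fixed at the end. Until then, implied constants do not depend on it. Call $j$ *active* if $|a_j|\le Mr$. Let $N(y)$ count the active indices, and set $\bar H=r^{-1}\sum_{\text{active}}|w_j|u_ju_j^\top$. By (13),
$$\mathbb EN\lesssim Mrq,\qquad\mathbb E\operatorname{tr}\bar H\lesssim Mk .$$
Let $\Pi(y)$ be the spectral projector of $\bar H$ onto eigenvalues at most $CM\ell^2$. For a large absolute $C$, its expected corank is at most $c_1k/(4\ell^2)$. The rank of $X-\Pi X\Pi$ is at most twice that corank. Hence, by Lemma 5, the matrix $A(y)=\operatorname{sign}(\Pi X\Pi)$ satisfies
$$\|A\|\le1,\qquad A=\Pi A\Pi,\qquad\mathbb E\langle X,A\rangle=\mathbb E\|\Pi X\Pi\|_*\gtrsim k/\ell^3. \tag{15}$$

*Step 2: nonnegativity forces curvature.* Put $A_j=u_j^\top Au_j$. For $|s|\le1/2$, define
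$$E(s,b)=\frac1{kr^2}\mathbb E\,\phi\big(y+brv+r(I+sA)^{1/2}\gamma\big)=\frac1{kr^2}\mathbb E\sum_jw_j\,\psi_{r\sqrt{1+sA_j}}(a_j+br\tau_j).$$
Then $E\ge0$ and $E(0,0)\le\delta$. On term $j$, the derivative $\partial_s$ acts as $\frac12r^2A_j\partial_a^2$, and $\partial_b$ acts as $r\tau_j\partial_a$. By (12), (13), and $\sum_j|w_j|\tau_j^4\le k$, all partial derivatives of $E$ of orders two to four are $O(1)$. At the origin,
$$E_{sb}=\frac{\mathbb E\langle X,A\rangle}{2k}\gtrsim\ell^{-3},\qquad E_{ss}=\frac{r^2}{4k}\mathbb E\sum_jw_j\psi_r^{(4)}(a_j)A_j^2. \tag{16}$$
Take $b=-\eta s$, with $\eta$ a small multiple of $\ell^{-3}$. Taylor's theorem gives absolute constants $c',C'>0$ such that
$$0\le E(s,b)+E(-s,-b)\le2\delta+s^2(E_{ss}-c'\ell^{-6})+C's^4 .$$
Choose $s^2$ to be a small multiple of $\ell^{-6}$. Our assumption on $\delta$ then yields
$$E_{ss}\gtrsim\ell^{-6}. \tag{17}$$

*Step 3: a small mean forces a small Hessian.* Let $r'=r/\sqrt2$, let $z$ be an independent standard Gaussian vector, and put
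$$x=y+r'z,\qquad B=\sum_jw_j\psi_{r'}''(u_j^\top x)u_ju_j^\top .$$
For $0<s\le1/2$, Taylor's theorem, (12), and (13) give
$$0\le\mathbb E\,\phi\big(x+r'(I-s\operatorname{sign}B)^{1/2}\gamma\big)\le kr^2\delta-\tfrac14sr^2\,\mathbb E\|B\|_*+O(s^2kr^2).$$
Optimizing over $s$ shows that $\mathbb E\|B\|_*\lesssim k\sqrt\delta$.

Let $B_1$ be the part of $B$ coming from active indices, and put $\omega=e^{-M^2/16}$. Since $\mathbb E_z\psi_{r'}''(u_j^\top x)=\psi_r''(a_j)$, (13) gives $\mathbb E\|B-B_1\|_*\lesssim k\omega$. Also $-2\bar H\le B_1\le2\bar H$, so $\|\Pi B_1\Pi\|\lesssim M\ell^2$. Using $\|\cdot\|_F^2\le\|\cdot\|\,\|\cdot\|_*$, we obtain
$$\mathbb E\|\Pi B_1\Pi\|_F^2\lesssim M\ell^2k(\sqrt\delta+\omega). \tag{18}$$

*Step 4: counting dimensions.* Let $S=A(zz^\top-I)A$. Gaussian integration by parts gives
$$\mathbb E_z\big[\psi_{r'}''(u_j^\top x)\,u_j^\top Su_j\big]=\tfrac12r^2\psi_r^{(4)}(a_j)A_j^2 .$$
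The inactive terms of $E_{ss}$ in (16) total $O(\omega)$ by (12) and (13). Since $S=\Pi S\Pi$, it follows that
$$E_{ss}=\frac1{2k}\mathbb E\langle\Pi B_1\Pi,S\rangle+O(\omega).$$

For fixed $y$, the matrix $\Pi B_1\Pi$ lies in the span of the active matrices $\Pi u_ju_j^\top\Pi$. This space has dimension at most $N(y)$ and does not depend on $z$. Every symmetric $D$ with $\|D\|_F=1$ satisfies $\mathbb E_z\langle D,S\rangle^2=2\|ADA\|_F^2\le2$. The projection of $S$ onto the space thus has mean squared norm at most $2N(y)$. By Cauchy–Schwarz, (17), and (18),
$$\ell^{-6}\lesssim\omega+M\ell\sqrt{\frac{rq}k\big(\sqrt\delta+\omega\big)} .$$
Finally, take $M^2$ to be a large absolute multiple of $\ell$. Since $rq/k\le e^\ell$, the terms containing $\omega$ can be absorbed into the left side. What remains is $\ell^{-12}\lesssim\ell^3(rq/k)\sqrt\delta$, which is (14). ∎

Combining these results gives the lower bounds.

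**Theorem 2.** There is an absolute constant $c_3>0$ such that every $(\rho,\kappa)$-nested estimator with $q$ generators satisfies
$$\rho\ge\min\left\{\frac{\sqrt\kappa}p,\ \frac14\exp\left(\frac{c_3\,p^3}{q^2\log^{30}(2q/p)}\right)\right\}. \tag{19}$$
If the estimator is certified, then also
$$\rho\ge\min\left\{\frac{\sqrt\kappa}p,\ \frac14\exp\left(\frac p{96\log4q}\right)\right\}. \tag{20}$$

*Proof.* Since $\mathcal F(0)$ has interior, $q\ge p$. For $p/2<k\le p$, we have $\ell\lesssim\log(2q/p)$. Lemma 3 now gives (19) with Proposition 1, and (20) with Lemma 4. ∎

In particular, for $\kappa\ge e^p$, nested zonotopes of any fixed order $q/p$ are exponentially conservative in $p$. This includes every nested replacement for the parallelotopes of [1]. For polynomial condition numbers, the bounds compare as follows.

**Corollary 1.** Fix $\rho\ge33$ and $a\ge3$, and let $\kappa=p^a$. As $p\to\infty$, the least number of generators satisfies:

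| Requirement | Number of generators |
|---|---|
| Enclosure (2) only | $\Theta(p)$ |
| Nested, (2)–(3) | $\Omega(p^{3/2}/\log^{15}p)$ and $O(p^2\log p)$ |
| Nested and certified, (2)–(4) | at least $e^{\Omega(p)}$ |

*Proof.* The first row follows from (6) and $q\ge p$. The other rows follow from Theorems 1 and 2, since $\sqrt\kappa/p>\rho$ for large $p$. ∎

For large $p$, the estimator of Theorem 1 in this regime therefore produces true inclusions that the test of [9] rejects.

**Remark 2.** The lower bounds also apply to disturbances of bounded amplitude. Suppose that $\theta\in[-1,1]^p$ and $|W(t)|\le1$. For the data in Lemma 3, the exact feasible polytope $\mathcal P(n)$ satisfies $\mathcal F(n)\subseteq\mathcal P(n)\subseteq\sqrt{2p}\,\mathcal F(n)$. The proof uses only integer times. Hence nested zonotopes lying between $\mathcal P(n)$ and $\rho\mathcal P(n)$ obey Theorem 2 with $\rho$ replaced by $\sqrt{2p}\,\rho$.

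## V. Recursively Feasible Safety-Critical Control

We now return to the control problem. Consider the system
$$\dot x=f(x)+F(x)\theta+g(x)u+d,\qquad u\in\mathcal U,\quad|d|\le\bar d,$$
with safe set $\mathcal C=\{x:h(x)\ge0\}$, where $h$ is continuously differentiable. Let $\alpha$ be an extended class $\mathcal K_\infty$ function. For a parameter zonotope $\mathcal Z(c(t),G(t))$, the robust adaptive CBF condition of [1] reads
$$L_fh+L_Fh\,c(t)+L_gh\,u\ge-\alpha(h)+\|L_Fh\,G(t)\|_1+\bar d\,|\nabla h|, \tag{21}$$
where $L_fh=\nabla h^\top f$, and similarly for $F$ and $g$. Let $\mathcal K(x,t)$ be the set of inputs $u\in\mathcal U$ satisfying (21).

**Example 1.** Without nestedness, even noise-free data can empty this set. Take $\dot x=F(x)\theta+u$ with $x\in\mathbb R$, $p=2$, $|u|\le1$, $\bar d=0$, and $h(x)=x$. Let $F(0)=(1,0)$ and $F(1)=a^\top=(\sin\frac\pi8,-\cos\frac\pi8)$. Suppose that $\theta=\hat\theta_0=0$, $P=I$, and the system rests at $x=1$. Then $\Gamma(t)=I-\frac t{1+t}aa^\top$. With the zonotope $\mathcal Z(\hat\theta,\Gamma)$ of [1] and zero discount, condition (21) at $x=0$ becomes
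$$u\ge1+\frac t{1+t}\cdot\frac{\sqrt2-1}2 .$$
This is feasible at $t=0$ and infeasible for every $t>0$.

The estimator of Sec. III rules out this behavior while keeping the margin proportional to that of the RLS ellipsoid.

**Corollary 2.** Suppose that the data satisfy the energy bound and are $\kappa$-conditioned, and let $(c,G)$ and $\rho$ be as in Theorem 1. Then:

1. $\mathcal K(x,s)\subseteq\mathcal K(x,t)$ for all $x$ and $s\le t$.
2. Every trajectory that starts in $\mathcal C$ and satisfies $u(t)\in\mathcal K(x(t),t)$ remains in $\mathcal C$ on its interval of existence.
3. $L_Fh\,c-\|L_Fh\,G\|_1\ge L_Fh\,\hat\theta-\rho\,|L_Fh\,\Gamma^{1/2}|$.

*Proof.* The left side of the third claim is the minimum of $L_Fh\,\vartheta$ over $\vartheta\in\mathcal Z_t$. The first claim therefore follows from (3), and the third from (2). Since $\theta\in\mathcal Z_t$, (21) gives $\dot h\ge-\alpha(h)$ almost everywhere. Thus $h$ increases wherever it is negative, so it cannot become negative. ∎

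## VI. Discussion and Conclusions

We asked whether the zonotopes of recursive estimation can be made nested without leaving the class of zonotopes. For disturbances of bounded energy and $\kappa$-conditioned data they can, with constant conservatism and $O(p^2\log2\kappa)$ generators. For $\kappa\ge p^3$, no deterministic causal estimator achieves this with a linear number of generators, and none achieves it with a subexponential number if its inclusions must be linearly certified.

The optimal exponent for uncertified estimators remains undetermined between $3/2$ and $2$. Our constants and logarithmic powers are not optimized, so the bounds describe growth with dimension rather than performance on small systems. The construction also does not cover persistent disturbances, and we do not know whether its dependence on $\kappa$ is necessary.
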